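\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage[leqno]{amsmath}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\scurl}{\nabla^s\times}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\dx}{\,{\rm d}x}
\newcommand{\ds}{\,{\rm d}s}

\title{A Short Proof of Uniform V-cycle Convergence for the Hellan-Herrmann-Johnson Mixed Method of Clamped Kirchhoff Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, Hu and Huang showed that a V-cycle for the Hellan-Herrmann-Johnson (HHJ) method contracts at a rate independent of the number of levels, even with a single smoothing step. A short proof of their theorem is given here. It covers clamped plates on simply connected polygons, uniformly refined meshes, any fixed polynomial degree and any measurable Poisson ratio with values in $[0,1/2]$, for initial guesses that satisfy the discrete constraint. The elementwise means of a gradient have orthogonal increments across the levels. Together with one estimate for the oscillation of piecewise polynomials, this gives both a stable decomposition and the required bound on the interaction between levels. No elliptic regularity, fractional Sobolev space or $K$-functional is used.
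\end{abstract}

\begin{keywords}
Kirchhoff plates, Hellan-Herrmann-Johnson mixed method, V-cycle, stable decomposition, Crouzeix-Raviart interpolation
\end{keywords}

\section{Introduction}
This paper is concerned with the convergence of a multigrid solver for the Hellan-Herrmann-Johnson (HHJ) discretization (cf.~\cite{Hellan,Herrmann,Johnson}) of the clamped Kirchhoff plate.

Multigrid methods for fourth order problems have been analyzed for $C^1$ elements in~\cite{Zhang}, for the Morley element in~\cite{Brenner1989}, and for $C^0$ interior penalty methods in~\cite{BrennerSung}. The spaces or the forms there are not nested, and the theory asks for sufficiently many smoothing steps. The HHJ spaces are nested. Chen, Hu and Huang~\cite{CHH} used this to build a V-cycle in the kernel of the discrete constraint, and showed that it converges uniformly with one smoothing step, whether or not the domain is convex.

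Their proof has three parts. First, the kernel is identified with the symmetric curl of a Lagrange space, by way of exact sequences at the continuous level; see also~\cite{KRZ}. Second, a stable decomposition is derived as in~\cite{Xu} from fractional order error estimates, which rest on the partial regularity of the traction problem of elasticity. Third, a strengthened Cauchy-Schwarz inequality is proved, so that the framework of~\cite{Chen} applies. The shortest alternative known to us replaces the second part by the multilevel norm equivalence for $H^1$, obtained from Besov space theory in~\cite{OswaldBook} and from $K$-functionals in~\cite{BY}. That equivalence is a theorem in its own right, and the third part is still needed.

We replace the second and third parts by one elementary argument. Let $\phi$ be a potential of the error, and let $g_k$ be the elementwise mean of $\nabla\phi$ on the $k$th mesh. The increments $g_k-g_{k-1}$ are orthogonal, so their norms are square summable. It follows that the oscillations of $g_k$ on vertex patches are square summable too (Lemma~\ref{lem:osc}). Now $g_k$ is the piecewise gradient of the Crouzeix-Raviart interpolant of $\phi$, and its oscillation bounds the distance from this interpolant to a continuous function $\phi_k$. The differences $\phi_k-\phi_{k-1}$ form a stable decomposition. Moreover, $\nabla(\phi-\phi_k)$ has elementwise mean zero up to a square summable error. For the lowest order method with a constant Poisson ratio, this says that the levels above $k$ are almost invisible to the smoother on level $k$, which is all that the V-cycle requires. The first part of the proof is replaced by a dimension count.

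The result is Theorem~\ref{thm:main}. It holds on uniformly refined meshes of a simply connected polygon, for initial guesses in the kernel, with a rate depending only on the coarsest mesh, the degree and the number of smoothing steps. The theorem of~\cite{CHH} is formulated for the lowest degree and a Poisson ratio $\nu\in L^\infty(\Omega)$; we allow every degree. A rough $\nu$ needs attention. The strengthened Cauchy-Schwarz inequality is verified in~\cite{CHH} for the $L^2$ inner product, while~\cite{Chen} needs it for the energy inner product, and the general bounds based on norm equivalence alone grow logarithmically with the number of levels (cf.~\cite{GO}). We treat such $\nu$ by a telescoping sum in Lemma~\ref{lem:coef}.

Several ingredients are borrowed. The strip argument in Lemma~\ref{lem:osc} is the one behind the classical strengthened Cauchy-Schwarz inequality (cf.~\cite{Yserentant,Xu,BP}). The interpolant comes from~\cite{CR}, and passing to a continuous function through vertex values is a standard device (cf.~\cite{Oswald1993,Brenner2003,Veeser}). The telescoping sum is the Bellman function proof of the Carleson embedding theorem (cf.~\cite{NTV}). Lemma~\ref{lem:product} is the easy half of the Xu-Zikatanov identity~\cite{XZ}. What we have not found in the literature is their combination, in which the strip argument also produces the stable decomposition. Beyond scaling arguments, we use without proof only Korn's inequality and the degrees of freedom of the HHJ element.

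Section~2 recalls the HHJ method and identifies the kernel. The decomposition is constructed in Section~3, and the convergence of the V-cycle is deduced in Section~4.

\section{Mixed Method for the Plate Bending Problem}
Let $\Omega\subset\mathbb R^2$ be the interior of a simple polygon, and let $\mathbb S$ be the space of symmetric $2\times2$ matrices. The bending moment $\sigma$ and the deflection $u$ of a clamped plate satisfy
\[
\cC\sigma=-\nabla^2u,\quad \operatorname{div}\operatorname{div}\sigma=-f\quad\text{in }\Omega,\qquad u=\partial_nu=0\quad\text{on }\partial\Omega,
\]
where
\[
\cC\tau:=\frac1{1-\nu}\tau-\frac{\nu}{1-\nu^2}(\operatorname{tr}\tau)\mathcal I
\]
and $\nu:\Omega\to[0,1/2]$ is measurable. The eigenvalues $1/(1\pm\nu)$ of $\cC$ lie in $[2/3,2]$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

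\subsection{Hellan-Herrmann-Johnson Method}
Fix an integer $r\ge1$ and a triangulation $\cT_1$ of $\Omega$. The mesh $\cT_{k+1}$ arises from $\cT_k$ by joining the edge midpoints of every triangle, so the mesh sizes are $h_k=2^{1-k}h_1$. The finest mesh is $\cT_J$. The notation $x\lesssim y$ stands for $x\le Cy$ with $C$ depending only on $\cT_1$ and $r$.

On the boundary of a triangle, let $n$ be the outward unit normal, $t=(-n_2,n_1)^T$, and $M_n(\tau):=n^T\tau n$. With piecewise polynomials taken on $\cT_k$, set
\begin{align*}
\cS_k&:=\{\phi\in H^1(\Omega;\mathbb R^2):\ \phi\text{ is piecewise of degree}\le r\},\\
\cV_k&:=\{\tau\in L^2(\Omega;\mathbb S):\ \tau\text{ is piecewise of degree}\le r-1,\\
&\hspace{3.3cm} M_n(\tau)\text{ is single valued on each edge}\},\\
\cP_k&:=\{v\in H^1_0(\Omega):\ v\text{ is piecewise of degree}\le r\}.
\end{align*}
The degrees of freedom of $\cV_k$ are the moments of $M_n(\tau)$ of order at most $r-1$ on each edge and the moments of $\tau$ of order at most $r-2$ on each triangle (cf.~\cite{BOP,BBF}). Define
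\[
a(\sigma,\tau):=(\cC\sigma,\tau),\qquad
b_k(\tau,v):=\sum_{K\in\cT_k}\Big(\int_K\tau:\nabla^2v\dx-\int_{\partial K}M_n(\tau)\,\partial_nv\ds\Big).
\]
One integration by parts turns $b_k$ into the form used in~\cite{CHH}. The energy norm $\|\tau\|_A:=a(\tau,\tau)^{1/2}$ is equivalent to $\|\tau\|$. The HHJ method seeks $(\sigma_h,u_h)\in\cV_J\times\cP_J$ with
\begin{alignat}{2}
a(\sigma_h,\tau)+b_J(\tau,u_h)&=0&&\forall\,\tau\in\cV_J,\label{hhj1}\\
b_J(\sigma_h,v)&=-(f,v)\qquad&&\forall\,v\in\cP_J.\label{hhj2}
\end{alignat}

\subsection{The Kernel of the Constraint}
Let
\[
\cK_k:=\{\tau\in\cV_k:\ b_k(\tau,v)=0\quad\forall\,v\in\cP_k\}.
\]
For a vector field $\phi$, the matrix $\curl\phi$ has rows $(\partial_2\phi_j,-\partial_1\phi_j)$, and $\scurl\phi$ is its symmetric part. The rows of $\curl\phi$ are divergence free, and $(\curl\phi)n=\partial_t\phi$. Comparing entries shows that
\[
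|\scurl\phi|=|\varepsilon(\phi^\perp)|,\qquad \phi^\perp:=(-\phi_2,\phi_1)^T,
\]
where $\varepsilon$ is the symmetric gradient. The null space of $\varepsilon$ is the three dimensional space of rigid motions. Korn's inequality (cf.~\cite{Ciarlet}) states that for every $w\in H^1(\Omega;\mathbb R^2)$ there is a rigid motion $\rho$ with $\|\nabla(w-\rho)\|\lesssim\|\varepsilon(w)\|$.

The next lemma is known from~\cite{CHH,KRZ}. We prove it by counting.

\begin{lemma}\label{lem:kernel}
We have $\cK_k=\scurl\cS_k$; in particular, these spaces are nested. Each $\tau\in\cK_k$ equals $\scurl\phi$ for some $\phi\in\cS_k$ with $\|\nabla\phi\|\lesssim\|\tau\|$.
\end{lemma}
\begin{proof}
Let $\phi\in\cS_k$ and $\tau=\scurl\phi$. Then $M_n(\tau)=n\cdot\partial_t\phi$ is single valued, so $\tau\in\cV_k$. For $v\in\cP_k$, Green's formula gives $\int_K\tau:\nabla^2v\dx=\int_{\partial K}\partial_t\phi\cdot\nabla v\ds$. Hence
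\[
b_k(\tau,v)=\sum_{K\in\cT_k}\int_{\partial K}(t\cdot\partial_t\phi)\,\partial_tv\ds=0,
\]
because the two contributions of an interior edge cancel and $v=0$ on $\partial\Omega$. Thus $\scurl\cS_k\subset\cK_k$, and the smaller space has dimension $\dim\cS_k-3$.

Suppose that $v\in\cP_k$ satisfies $b_k(\tau,v)=0$ for all $\tau\in\cV_k$. The degrees of freedom of $\tau$ are arbitrary, so $v$ is piecewise affine and its normal derivative has no jumps. Then $v$ is affine, and hence zero. It follows that $\dim\cK_k=\dim\cV_k-\dim\cP_k$.

Let $\cT_k$ have $N$ vertices, $E$ edges and $T$ triangles, with $N^\circ$ interior vertices and $E^\circ$ interior edges. Then
\begin{align*}
\dim\cS_k&=2N+2(r-1)E+(r-1)(r-2)T,\\
\dim\cP_k&=N^\circ+(r-1)E^\circ+\tfrac12(r-1)(r-2)T,\\
\dim\cV_k&=rE+\tfrac32r(r-1)T.
\end{align*}
From $3T=E+E^\circ$, $N-N^\circ=E-E^\circ$ and Euler's formula, we get
\[
\dim\cS_k+\dim\cP_k-\dim\cV_k=2N+N^\circ-E=3(N-E+T)=3.
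\]
So the two spaces coincide. The last claim is Korn's inequality for $\phi^\perp$, since $\cS_k$ contains all affine fields.
\end{proof}

\section{Oscillation Estimate and Stable Decomposition}
Number the vertices of $\cT_k$ by $i=1,\dots,N_k$. Let $\lambda_{k,i}$ be the hat function of the $i$th vertex, and let the closed patch $\omega_{k,i}$ be its support. Let $\cS_{k,i}$ be spanned by the Lagrange basis functions of $\cS_k$ at whose nodes $\lambda_{k,i}>0$. The smoother works in subspaces $\cK_{k,i}$, of which we ask only that
\begin{equation}\label{local}
\scurl\cS_{k,i}\subset\cK_{k,i}\subset\{\tau\in\cK_k:\ \operatorname{supp}\tau\subset\omega_{k,i}\}.
\end{equation}
This covers the choices made in~\cite{CHH}, namely the symmetric curls of local potentials and the kernels of the local saddle point problems. Denote by $P_{k,i}$ the $a$-orthogonal projection onto $\cK_{k,i}$.

Let $E_k$ and $Q_k$ be the $L^2$ projections onto the piecewise constants and onto the discontinuous piecewise polynomials of degree at most $r-1$ on $\cT_k$. They act entrywise and triangle by triangle, and we put $E_0=Q_0=0$. The piecewise gradient on $\cT_k$ is written $\nabla_k$.

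\subsection{Oscillation on Patches}
For a scalar or matrix valued $g\in L^2(\Omega)$, let $c_{k,i}(g)$ be the mean of $g$ over $\omega_{k,i}$ if this patch does not meet $\partial\Omega$, and zero otherwise. Define the seminorm
\[
\osc_k(g):=\Big(\sum_{i=1}^{N_k}\|g-c_{k,i}(g)\|_{\omega_{k,i}}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:osc}
Let $g_0=0$, and let $g_k$ be piecewise of degree at most $r-1$ on $\cT_k$ for $k=1,\dots,J$. Then
\[
\sum_{k=1}^J\osc_k(g_k)^2\lesssim\sum_{k=1}^J\|g_k-g_{k-1}\|^2.
\]
\end{lemma}
\begin{proof}
Fix $l\le k$ and put $d=g_l-g_{l-1}$. On a patch $\omega_{k,i}$ contained in the interior of some $K\in\cT_l$, we have $|d-c_{k,i}(d)|\le2h_k\|\nabla d\|_{L^\infty(K)}$. On the other patches we use $\|d-c_{k,i}(d)\|_{\omega_{k,i}}\le\|d\|_{\omega_{k,i}}$. These patches lie within distance $2h_k$ of the edges of $\cT_l$, so they cover an area $\lesssim h_kh_l$ in each $K\in\cT_l$. Almost every point belongs to three patches. By inverse estimates,
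\[
\osc_k(d)^2\lesssim\sum_{K\in\cT_l}\big(h_l^2h_k^2\|\nabla d\|_{L^\infty(K)}^2+h_kh_l\|d\|_{L^\infty(K)}^2\big)\lesssim2^{l-k}\|d\|^2.
\]
Therefore $\osc_k(g_k)\lesssim\sum_{l\le k}2^{(l-k)/2}\|g_l-g_{l-1}\|$, and Young's convolution inequality completes the proof.
\end{proof}

\subsection{Approximation of the Potential}
We shall use a discrete Poincar\'e inequality. Let $\omega$ be a patch of $\cT_k$ or a triangle of $\cT_{k-1}$. Let $q$ be piecewise of degree at most $r$ on $\cT_k$, and suppose that its two traces have the same mean on each edge inside $\omega$. Then
\begin{equation}\label{poincare}
\text{any two values of $q$ on $\omega$ differ by }\lesssim\|\nabla_kq\|_\omega,
\end{equation}
one-sided values on edges and at vertices included. Indeed, on a single triangle this follows by scaling. Each component of $q$ takes a common value on two adjacent triangles, namely its edge mean, and $\omega$ consists of a bounded number of triangles connected through edges.

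\begin{lemma}\label{lem:approx}
For every $\phi\in\cS_J$ there are $\phi_k\in\cS_k$, $k=1,\dots,J$, with $\phi_J=\phi$ and
\[
\sum_{k=1}^{J-1}\|\nabla\phi_k-E_k\nabla\phi\|^2+\sum_{k=2}^Jh_k^{-2}\|\phi_k-\phi_{k-1}\|^2\lesssim\|\nabla\phi\|^2.
\]
\end{lemma}
\begin{proof}
For $k<J$, let $p_k$ be the Crouzeix-Raviart interpolant of $\phi$: on each triangle of $\cT_k$ it is the affine field with the same three edge means as $\phi$. Put $p_J=\phi_J=\phi$, $g_k=\nabla_kp_k$ and $g_0=0$. By the divergence theorem, $g_k=E_k\nabla\phi$ for $k<J$. The increments of $g_k$ are therefore orthogonal, and Lemma~\ref{lem:osc} yields
\begin{equation}\label{pyth}
\sum_{k=1}^J\osc_k(g_k)^2\lesssim\sum_{k=1}^J\|g_k-g_{k-1}\|^2=\|\nabla\phi\|^2.
\end{equation}

For $k<J$, let $\phi_k$ be a continuous piecewise affine field that takes, at each vertex, one of the values of $p_k$ there. Apply \eqref{poincare} to $q(x)=p_k(x)-c_{k,i}(g_k)x$ on $\omega_{k,i}$. It shows that the values of $p_k$ at the $i$th vertex differ by $\lesssim\|g_k-c_{k,i}(g_k)\|_{\omega_{k,i}}$. Hence, by scaling,
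\begin{equation}\label{conform}
\|\nabla\phi_k-g_k\|\lesssim h_k^{-1}\|\phi_k-p_k\|\lesssim\osc_k(g_k).
\end{equation}
This holds trivially for $k=J$ as well.

Next let $2\le k\le J$, and apply \eqref{poincare} to $q=p_k-p_{k-1}$ on $K\in\cT_{k-1}$. Since $q$ has mean zero on each edge of $K$, we obtain $\|q\|_{L^\infty(K)}\lesssim\|g_k-g_{k-1}\|_K$. Thus $h_k^{-1}\|p_k-p_{k-1}\|\lesssim\|g_k-g_{k-1}\|$, and by \eqref{conform},
\begin{equation}\label{increment}
h_k^{-1}\|\phi_k-\phi_{k-1}\|\lesssim\osc_k(g_k)+\|g_k-g_{k-1}\|+\osc_{k-1}(g_{k-1}).
\end{equation}
Square \eqref{conform} and \eqref{increment}, sum over $k$, and use \eqref{pyth}.
\end{proof}

\subsection{Variable Poisson Ratio and Higher Degree}
If $r=1$ and $\nu$ is constant on each triangle of $\cT_1$, the fields $G_k$ below vanish and this subsection can be skipped.

\begin{lemma}\label{lem:coef}
Let $\tau\in L^2(\Omega;\mathbb S)$ and $G_k:=Q_k\big(\cC(\tau-E_k\tau)\big)$. Then
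\[
\sum_{k=1}^J\osc_k(G_k)^2\lesssim\|\tau\|^2.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:osc} it is enough to bound $\sum_k\|G_k-G_{k-1}\|^2$. Put $D_k=Q_k-Q_{k-1}$. As $E_{k-1}\tau$ is constant on each triangle of $\cT_{k-1}$,
\[
G_k-G_{k-1}=D_k(\cC\tau)-Q_k\big(\cC(E_k-E_{k-1})\tau\big)-(D_k\cC)E_{k-1}\tau.
\]
By orthogonality, the squared norms of the first two terms have sum $\lesssim\|\tau\|^2$. The third term vanishes for $k=1$. Taking it entry by entry, we are left to show that
\begin{equation}\label{carleson}
\sum_{k=2}^J\|(D_kw)\,y_{k-1}\|^2\le4\|y\|^2,\qquad y_k:=E_ky,
\end{equation}
for scalar functions $y\in L^2(\Omega)$ and $w$ with $|w|\le1$.

Set $s_k=2-E_k\big((Q_kw)^2\big)$. Since $Q_k$ is an orthogonal projection on each triangle, $1\le s_k\le2$. Pythagoras' theorem and the Cauchy-Schwarz inequality on the triangles of $\cT_{k-1}$ give
\[
s_{k-1}-E_{k-1}s_k=E_{k-1}\big((D_kw)^2\big),\qquad y_{k-1}^2\le E_{k-1}(y_k^2/s_k)\,E_{k-1}s_k.
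\]
Consequently,
\[
\int_\Omega\Big(\frac{y_k^2}{s_k}-\frac{y_{k-1}^2}{s_{k-1}}\Big)\dx
\ge\int_\Omega y_{k-1}^2\Big(\frac1{E_{k-1}s_k}-\frac1{s_{k-1}}\Big)\dx
\ge\frac14\|(D_kw)\,y_{k-1}\|^2.
\]
The left side telescopes to at most $\|y_J\|^2\le\|y\|^2$, which proves \eqref{carleson}.
\end{proof}

\subsection{Stable Decomposition}
The first term in the following estimate expresses the stability of the decomposition. The second takes the place of the strengthened Cauchy-Schwarz inequality.

\begin{theorem}[Stable decomposition]\label{thm:dec}
For every $\tau\in\cK_J$ there are $\tau_k\in\cK_k$ and $\tau_{k,i}\in\cK_{k,i}$ such that $\tau_J=\tau$, $\tau_k-\tau_{k-1}=\sum_i\tau_{k,i}$ for $2\le k\le J$, and
\[
\sum_{k=2}^J\sum_{i=1}^{N_k}\Big(\|\tau_{k,i}\|_A^2+\|P_{k,i}(\tau-\tau_k)\|_A^2\Big)\lesssim\|\tau\|_A^2.
\]
\end{theorem}
\begin{proof}
Take $\phi$ from Lemma~\ref{lem:kernel} and $\phi_k$ from Lemma~\ref{lem:approx}. With $I_k$ the Lagrange interpolation onto $\cS_k$, set
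\[
\tau_k=\scurl\phi_k,\qquad\tau_{k,i}=\scurl I_k\big(\lambda_{k,i}(\phi_k-\phi_{k-1})\big).
\]
Then $\tau_{k,i}\in\cK_{k,i}$ by \eqref{local}, and $\sum_i\tau_{k,i}=\tau_k-\tau_{k-1}$. Scaling gives $\sum_i\|\tau_{k,i}\|_A^2\lesssim h_k^{-2}\|\phi_k-\phi_{k-1}\|^2$, so Lemma~\ref{lem:approx} bounds the first term.

The second term vanishes for $k=J$. Let $k<J$ and $\zeta=P_{k,i}(\tau-\tau_k)$. Being a symmetric curl, $\zeta$ satisfies $(\zeta,\nabla^2v)=0$ for all $v\in C_0^\infty(\Omega)$. If $\omega_{k,i}$ does not meet $\partial\Omega$, we can make $v$ equal to any given quadratic polynomial on $\omega_{k,i}$, and so $\int_\Omega\zeta\dx=0$. Thus $(c_{k,i}(G_k),\zeta)=0$ for every patch. Since $Q_k\zeta=\zeta$,
\[
\|\zeta\|_A^2=a(\tau-\tau_k,\zeta)=a(E_k\tau-\tau_k,\zeta)+\big(G_k-c_{k,i}(G_k),\zeta\big).
\]
Now $\zeta$ is supported in $\omega_{k,i}$, and $|E_k\tau-\tau_k|\le|E_k\nabla\phi-\nabla\phi_k|$ pointwise. Applying the Cauchy-Schwarz inequality and summing over $i$, we find
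\[
\sum_{i=1}^{N_k}\|P_{k,i}(\tau-\tau_k)\|_A^2\lesssim\|E_k\nabla\phi-\nabla\phi_k\|^2+\osc_k(G_k)^2.
\]
By Lemmas~\ref{lem:approx} and~\ref{lem:coef}, the sum over $k$ is $\lesssim\|\nabla\phi\|^2+\|\tau\|^2\lesssim\|\tau\|_A^2$.
\end{proof}

\section{Multigrid Method for the HHJ Mixed Method}

\subsection{Reformulation}
Let $\sigma_*\in\cV_J$ be any field satisfying \eqref{hhj2}. In~\cite{CHH} such a field is computed by one discrete Poisson solve. By \eqref{hhj1}--\eqref{hhj2}, the difference $\widetilde\sigma_h=\sigma_h-\sigma_*$ is the element of $\cK_J$ determined by
\begin{equation}\label{reduced}
a(\widetilde\sigma_h,\tau)=-a(\sigma_*,\tau)\quad\forall\,\tau\in\cK_J.
\end{equation}
This is the problem to which the V-cycle is applied.

\subsection{A V-cycle Multigrid Method}
Given a linear functional $\ell$ and an iterate $\sigma$, a \emph{correction in a subspace} $\mathcal W$ adds to $\sigma$ the element $\eta\in\mathcal W$ with $a(\eta,\tau)=\ell(\tau)-a(\sigma,\tau)$ for all $\tau\in\mathcal W$. In this notation, the cycle ${\rm MG}(k,\sigma,\ell)$ of~\cite{CHH} is a correction in $\cK_1$ if $k=1$. For $k>1$ it consists of three steps.
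\begin{enumerate}
\item \emph{Presmoothing.} Repeat $m_1$ times: correct in $\cK_{k,1},\dots,\cK_{k,N_k}$.
\item \emph{Coarse grid correction.} Add ${\rm MG}(k-1,0,\ell-a(\sigma,\cdot))$ to $\sigma$.
\item \emph{Postsmoothing.} Repeat $m_2$ times: correct in $\cK_{k,N_k},\dots,\cK_{k,1}$.
\end{enumerate}
The iteration for \eqref{reduced} is $\widetilde\sigma^{n+1}={\rm MG}(J,\widetilde\sigma^n,-a(\sigma_*,\cdot))$.

The spaces $\cK_k$ are nested. Hence each correction, at any depth of the recursion, subtracts from the error its $a$-orthogonal projection onto the subspace. Let $P_1$ be this projection for $\cK_1$, and put
\[
R_k:=(I-P_{k,1})\cdots(I-P_{k,N_k}),\qquad U_m:=R_J^m\cdots R_2^m(I-P_1).
\]
With $*$ denoting the adjoint with respect to $a$, we then have
\begin{equation}\label{error}
\widetilde\sigma_h-\widetilde\sigma^{n+1}=U_{m_2}U_{m_1}^*(\widetilde\sigma_h-\widetilde\sigma^n).
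\end{equation}
Such products are estimated by the following lemma (cf.~\cite{XZ,Chen}).

\begin{lemma}\label{lem:product}
Let $\Pi_1,\dots,\Pi_L$ be $a$-orthogonal projections, and let $\tau=v_1+\dots+v_L$ with $v_j$ in the range of $\Pi_j$. If $\Lambda>0$ and
\[
\sum_{j=1}^L\|\Pi_j(v_j+\dots+v_L)\|_A^2\le\Lambda\|\tau\|_A^2,
\]
then $\|(I-\Pi_L)\cdots(I-\Pi_1)\tau\|_A^2\le(1-1/\Lambda)\|\tau\|_A^2$.
\end{lemma}
\begin{proof}
Put $e_0=\tau$, $\eta_j=\Pi_je_{j-1}$ and $e_j=e_{j-1}-\eta_j$. By Pythagoras' theorem, $\sum_j\|\eta_j\|_A^2=\|\tau\|_A^2-\|e_L\|_A^2$. Since $a(e_j,v_j)=0$ and $\tau-e_j=\eta_1+\dots+\eta_j$,
\begin{align*}
\|\tau\|_A^2&=\sum_{j=1}^La(\eta_1+\dots+\eta_j,v_j)=\sum_{j=1}^La\big(\eta_j,\Pi_j(v_j+\dots+v_L)\big)\\
&\le\big(\|\tau\|_A^2-\|e_L\|_A^2\big)^{1/2}\Lambda^{1/2}\|\tau\|_A.
\end{align*}
Squaring and rearranging gives the claim.
\end{proof}

\begin{theorem}\label{thm:main}
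Let $\Omega$, $\nu$, $r$ and the uniformly refined meshes be as in Section~2, and let the local spaces satisfy \eqref{local}. Suppose $m_1+m_2\ge1$, and let $m$ be the smallest nonzero number among $m_1$ and $m_2$. There is a constant $C>1$, depending only on $\cT_1$ and $r$, such that for every $J$, every initial guess $\widetilde\sigma^0\in\cK_J$ and every $n\ge0$,
\[
\|\widetilde\sigma_h-\widetilde\sigma^{n+1}\|_A^2\le\delta\,\|\widetilde\sigma_h-\widetilde\sigma^n\|_A^2,\qquad\delta=1-\frac1{Cm}.
\]
\end{theorem}
\begin{proof}
All errors belong to $\cK_J$. On this space both factors in \eqref{error} have norm at most one, and $\|U_m^*\|_A=\|U_m\|_A$. It therefore suffices to prove that $\|U_m\tau\|_A^2\le\delta\|\tau\|_A^2$ for $\tau\in\cK_J$.

We apply Lemma~\ref{lem:product} to the projections in $U_m$, which act from the coarsest level to the finest. Decompose $\tau$ by Theorem~\ref{thm:dec}. Assign $\tau_1$ to $P_1$, assign $\tau_{k,i}$ to the first occurrence of $P_{k,i}$, and assign zero to its other occurrences.

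The first term of the sum in Lemma~\ref{lem:product} is $\|P_1\tau\|_A^2\le\|\tau\|_A^2$. At an occurrence of $P_{k,i}$, the tail $v_j+\dots+v_L$ equals $\tau-\tau_k$ plus some of the pieces $\tau_{k,i'}$. We have $P_{k,i}\tau_{k,i'}=0$ unless $\omega_{k,i}$ and $\omega_{k,i'}$ share a triangle, which we write as $i'\sim i$. Each $i$ has a bounded number of such neighbors, so
\[
\|P_{k,i}(v_j+\dots+v_L)\|_A^2\lesssim\|P_{k,i}(\tau-\tau_k)\|_A^2+\sum_{i'\sim i}\|\tau_{k,i'}\|_A^2.
\]
Each $P_{k,i}$ occurs $m$ times. Summing and using Theorem~\ref{thm:dec}, we see that Lemma~\ref{lem:product} applies with $\Lambda=Cm$.
\end{proof}

\begin{remark}\rm
The statement in~\cite{CHH} takes the initial guess in $\cV_J$. It has to be read with $\widetilde\sigma^0\in\cK_J$, for instance $\widetilde\sigma^0=0$, as is assumed in~\cite{Chen}. Indeed, all corrections lie in $\cK_J$, so the part of the error that is $a$-orthogonal to $\cK_J$ never changes. For an arbitrary $\widetilde\sigma^0\in\cV_J$, the theorem gives the contraction of the part in $\cK_J$.
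\end{remark}

\begin{remark}\rm
The rate $\delta$ is independent of the number of levels for each fixed $m$, and in particular for one smoothing step. The proof does not show that more smoothing improves the rate.
\end{remark}

\section{Conclusion}
For clamped plates on uniformly refined simple polygons, the uniform convergence of the V-cycle of~\cite{CHH} in the constraint kernel has been reduced to a dimension count, Korn's inequality and the orthogonality of elementwise means. Two features shorten the argument:
\begin{enumerate}
\item The single oscillation estimate of Lemma~\ref{lem:osc} controls both the stability of the decomposition and the interaction between levels, so neither elliptic regularity nor a multilevel norm equivalence has to be supplied.
\item The coarse approximations are tied to the elementwise means of the error, so a measurable Poisson ratio and any fixed degree cost only the telescoping sum of Lemma~\ref{lem:coef}.
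\end{enumerate}

\end{document}
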